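# Finite-Sample Error Bounds and Exact Sampling for Antijoin Match Frequency Histograms

Claude

*Autonomous unpublished manuscript*

Workload-driven antijoin cardinality estimation repeatedly simulates the match frequency histogram of two samples $R'\subseteq R$ and $S'\subseteq S$. Rusu et al. do this with class-dependent (CD) sampling in $O(m^2)$ time, where $m$ is the maximum number of matches per record. Their main theorem states that CD sampling is correct in the limit of large $S$ and $S'$ when $m$ and $|R'|$ are fixed. In this article, we strengthen the theorem in two ways, in the same model of disjoint match sets.

First, we bound the total variation error of CD sampling explicitly at all finite sizes. When $|S|\ge 2m|R'|$ and $|S'|\le |S|/2$, we prove a lower bound that matches, for every class distribution, up to a factor depending only on $m$.

Second, we give new samplers for which the limit becomes an equality. With unit-cost real arithmetic, their expected time is $O(m\min\{m,\log(|R'|+1)\})$ for all parameters. When $|S|\ge 2m|R'|$, it is an optimal $O(m)$ per trial after $O(m\log^3 m)$ preprocessing, independent of the relation and sample sizes.

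## 1. INTRODUCTION

To place a NOT EXISTS operator in a plan, a query optimizer needs to know how many records of an outer relation $R$ have no match in an inner relation $S$. Model-based estimators [Joshi and Jermaine 2009; Rusu et al. 2015] infer this number from the sample match frequency histogram $h'$. The entry $h'[j]$ counts the records of $R'$ with exactly $j$ matches in $S'$. Since these estimators are calibrated on simulated histograms, the simulator has to be both faithful and fast.

The naive simulator builds the relations and samples them. CD sampling [Rusu et al. 2015] avoids this work by treating records with the same number of matches as independent. Theorem 6.1 of that article justifies the shortcut. It fixes $m$, $|R'|$, and the distribution of the number of matches, and lets $|S|,|S'|\to\infty$ with $|S'|/|S|$ tending to a limit in $(0,1)$. The largest difference between the probabilities that the two simulators assign to a histogram then tends to zero. The theorem gives no rate and does not allow $R'$ to grow.

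*Motivating Example.* Let $|R|=10^6$ and $|S|=5\cdot10^6$, let the number of matches be uniform on $\{0,\dots,10\}$, and take 1% samples of both relations. The limit theorem gives no bound for this instance. It also does not apply when the database grows at these sampling ratios, because $R'$ grows with it. Our results show that the total variation error is below $0.0036$, and that it stays above a positive constant however far the instance is scaled up. Removing it requires a different algorithm.

*Problem Statement and Contributions.* We ask how large the error of CD sampling is, and how cheaply it can be eliminated. Write $n=|R'|$, $N=|S|$, and $M=|S'|$, let $p_i$ be the probability that a record has $i$ matches, and define

$$\delta=\frac1N\Big(n(n-1)\sum_{i=1}^m i^2p_i^2\Big)^{1/2}. \tag{1}$$

Our contributions are the following.

—We give an explicit error bound for CD sampling that holds for all parameters. For each fixed $m$, the error is $\Theta(\min\{\delta,M\delta^2\})$ uniformly over all class distributions and all sizes with $N\ge2mn$ and $M\le N/2$ (Theorem 3.1).

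—For $N\ge 2mn$, we give a sampler with zero error and expected time $O(m\log m)$. After $O(m\log^3m)$ preprocessing, each trial takes $O(m)$ expected time (Theorem 4.1(a)).

—For all parameters, we give a sampler with zero error and expected time $O(m\min\{m,\log(n+1)\})$ (Theorem 4.1(b)).

All running times assume unit-cost real arithmetic.

*Organization.* Section 2 defines the problem and the two existing simulators. Section 3 analyzes the error of CD sampling, and Section 4 presents the exact samplers. Section 5 discusses related work, and Section 6 concludes.

## 2. THE HISTOGRAM GENERATION PROBLEM

Let $m,n\ge1$ and $0<M<N$. The cases $M\in\{0,N\}$ are trivial. Put $\rho=M/N$ and $\mu=\sum_i ip_i$. We write $\mathrm{Hyp}(N,i,M)$ for the law of the number of elements that a fixed $i$-set shares with a uniform $M$-subset of an $N$-set. We use the total variation distance $d(P,Q)=\max_E|P(E)-Q(E)|$.

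*Naive Sampling.* The $n$ records of $R'$ receive independent *classes* $I_1,\dots,I_n$ with law $\vec p=(p_0,\dots,p_m)$. Let $r_i$ be the number of class $i$ records, and put $L_i=ir_i$ and $L=\sum_iL_i$. A class $i$ record has $i$ matches in $S$, and different records have disjoint sets of matches. The sample $S'$ is a uniform $M$-subset of $S$, and $h'_{\rm naive}$ is the resulting histogram. This is the law analyzed in the proof of Theorem 6.1 of Rusu et al. [2015]. If $L>N$, no such relation $S$ exists, and every procedure returns a failure symbol $\bot$.

*CD Sampling.* Draw the same class counts $\vec r$, and set $(N_m,M_m)=(N,M)$. For $i=m,\dots,1$, each class $i$ record independently draws its bin from $\mathrm{Hyp}(N_i,i,M_i)$. If $T_i$ is the sum of these draws, the counters become

$$N_{i-1}=N_i-L_i,\qquad M_{i-1}=M_i-T_i .$$

Class 0 records go to bin 0. The result is $h'_{\rm CD}$. Independent draws can push $M_i$ outside $[0,N_i]$, where the hypergeometric law is undefined. In that case the output is $\bot$.

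*Cost Model.* We use the real RAM customary in random variate generation. Arithmetic, truncation, elementary functions, factorials, and uniform variates have unit cost. Binomial and hypergeometric variates then take $O(1)$ expected time, uniformly in their parameters [Devroye 1986, 1987], and a multinomial with $k$ cells takes $O(k)$. In this model, CD sampling takes $O(m^2)$ expected time. In running times, $\log m$ stands for $\log(m+1)$.

## 3. THE ERROR OF CD SAMPLING

Let $\Delta$ be the total variation distance between the laws of $h'_{\rm naive}$ and $h'_{\rm CD}$. CD sampling ignores only the dependence between records of the same class. The relevant statistic is therefore

$$s^2=\sum_{i}i^2r_i(r_i-1)=\sum_{a\ne b}I_a^2\,\mathbf 1\{I_a=I_b\},\qquad \mathbb Es^2=N^2\delta^2 .$$

**THEOREM 3.1.**

*(a) For all parameters,*
$$\Delta\le\min\{\delta,\,2M\delta^2\}+\Pr(L>N/2).$$
*The last term is zero if $N\ge2mn$, and is at most $e^{-N/(12m)}$ if $N\ge4\mu n$.*

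*(b) If $mn\le\min\{N/2,\,N-M\}$, then*
$$\Delta\ge c_m(1-\rho)^2\min\{\delta,\,M\delta^2\},$$
*where $c_m>0$ depends only on $m$. If $\vec p$ is concentrated on one class, $c_m$ can be replaced by an absolute constant.*

Since $\delta\le\mu n/N$, part (a) and Markov's inequality give $\Delta\le3\mu n/N$. Thus the conclusion of the original theorem holds whenever $\mu n/N\to0$, however $m$, $\vec p$, $n$, and $\rho$ vary.

Conversely, fix $m$ and $\vec p$ with $p_0<1$, and let $\rho$ tend to a limit in $(0,1)$. For $n\ge2$ and under the hypothesis of part (b), $\Delta=\Theta(n/N)$. In this range, CD sampling is asymptotically correct in total variation if and only if $|R'|=o(|S|)$.

### 3.1. The Upper Bound

Order the $L$ matches by decreasing class, and record by record within a class. Naive sampling produces a string of $L$ indicators of membership in $S'$. CD sampling also produces such a string: each class $i$ record draws its $i$ indicators without replacement from a fresh copy of the urn $(N_i,M_i)$. After a failure, we pad the string with zeros. Given $\vec r$, both outputs are the same function of the string.

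**LEMMA 3.2.** *Given $\vec r$ with $L\le N/2$, the relative entropy of the naive string with respect to the CD string is at most $2s^2/N^2$. Their total variation distance is at most $2\rho s^2/N$.*

PROOF. Consider one position of the string. Let $b$ be the number of matches that belong to earlier records of the current class, and let $Y$ of them be sampled. Let $(N^*,M^*)$ be the urn left after removing the matches of higher classes and the earlier matches of the current record. The conditional probabilities of a one are

$$u=\frac{M^*-Y}{N^*-b}\quad\text{(naive)},\qquad v=\frac{M^*}{N^*}\quad\text{(CD)}.$$

Since $N^*-b>N-L\ge N/2$,

$$|u-v|=\frac{|Y-bv|}{N^*-b}\le\frac2N\,|Y-bv| .$$

Take expectations under naive sampling. Given the removed indicators, $Y\sim\mathrm{Hyp}(N^*,b,M^*)$. Its conditional variance is at most $bv(1-v)$, and its conditional mean absolute deviation is at most $2bv$. Moreover, $\mathbb Ev=\rho$.

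The relative entropy of Bernoulli($u$) with respect to Bernoulli($v$) is at most $(u-v)^2/(v(1-v))$. It is zero when $v\in\{0,1\}$, because then $u=v$. Hence this position contributes at most $4b/N^2$ to the chain rule for relative entropy.

Now couple the two strings position by position. The probability that they first disagree at this position is at most $\mathbb E|u-v|\le4\rho b/N$.

The sum of $b$ over all positions is $\sum_ii^2r_i(r_i-1)/2=s^2/2$, which gives both bounds. ∎

PROOF OF THEOREM 3.1(a). When $L\le N/2$, Lemma 3.2 and Pinsker's inequality bound the conditional error by $\min\{s/N,\,2\rho s^2/N\}$. Average over $\vec r$, using $\mathbb Es\le N\delta$.

For the last claim, $L\le mn$ always holds. Also, $L/m$ is a sum of independent $[0,1]$ variables, with mean at most $N/(4m)$ when $N\ge4\mu n$. The Chernoff bound gives $\Pr(L>N/2)\le e^{-N/(12m)}$. ∎

### 3.2. The Lower Bound

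The histogram hides the classes, so a lower bound for the strings would not suffice. We use the observable total $\sum_jjh'[j]$. We show that CD sampling inflates its variance, and then convert this excess into total variation.

PROOF OF THEOREM 3.1(b). We may assume $\delta>0$, so $n\ge2$ and $N\ge4$. Below, $C$ denotes absolute constants and $C_m$ denotes constants depending only on $m$.

*Step 1: Reduction to the Total.* Define $T_i$, $N_i$, and $M_i$ for naive sampling in the same way as for CD sampling, and put $x_i=M_i/N_i$. The hypothesis gives $M_i\le M\le N_0\le N_i$ and $N_0\ge N/2$. Hence $x_i\le\min\{1,2\rho\}$, and CD sampling can fail only through $M_i<0$.

For the analysis, continue a failed run by setting $T_i=L_ix_i$ in all remaining steps. This keeps $x_i$ constant. In both processes, put

$$T=\sum_iT_i=M-N_0x_0 .$$

Then $T>M$ exactly on failure, and otherwise $T=\sum_jjh'[j]$.

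Let $P$ and $Q$ be the laws of $T$ under naive and CD sampling, and let $P_r,Q_r$ be these laws given $\vec r$. Since $P$ is supported on $\{0,\dots,M\}$, a subset of that range attains $d(P,Q)$. Membership of $T$ in this subset is determined by the output, so $\Delta\ge d(P,Q)$.

*Step 2: The Variance Gap.* Condition on $\vec r$. We have

$$x_{i-1}-x_i=-\frac{T_i-L_ix_i}{N_{i-1}}, \tag{2}$$

so $x_m=\rho,x_{m-1},\dots,x_0$ is a martingale in both processes. In particular, $P_r$ and $Q_r$ both have mean $\rho L$.

By the hypergeometric variance formula, the conditional variance of (2) is $\alpha_ix_i(1-x_i)$ under naive sampling and $(\alpha_i+\beta_i)[x_i(1-x_i)]_+$ under CD sampling, where

$$\alpha_i=\frac{L_i(N_i-L_i)}{(N_i-1)N_{i-1}^2},\qquad \beta_i=\frac{i^2r_i(r_i-1)}{(N_i-1)N_{i-1}^2}.$$

These coefficients satisfy $\sum_i(\alpha_i+\beta_i)\le L/N_0^2\le2/N\le1/2$ and $\sum_i\beta_i\ge s^2/N^3$.

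Each step decreases $\mathbb E[x_i(1-x_i)]$ by the variance of the increment. Therefore $\mathbb E[x_0(1-x_0)]$ equals $\rho(1-\rho)\prod_i(1-\alpha_i)$ under naive sampling, and is at most $\rho(1-\rho)\prod_i(1-\alpha_i-\beta_i)$ under CD sampling. By telescoping, the two products differ by at least $\frac12\sum_i\beta_i$.

Since $\operatorname{Var}T=N_0^2\big(\rho(1-\rho)-\mathbb E[x_0(1-x_0)]\big)$, the variance of $Q_r$ exceeds that of $P_r$ by at least $\rho(1-\rho)s^2/(8N)$. Averaging over $\vec r$, every monic quadratic $f$ satisfies

$$\mathbb E_Qf-\mathbb E_Pf\ge\tfrac18(1-\rho)M\delta^2. \tag{3}$$

*Step 3: From Variance to Total Variation.* Let $\Gamma=\sum_tf(t)^2|P(t)-Q(t)|$. By Cauchy–Schwarz, $(\mathbb E_Qf-\mathbb E_Pf)^2\le2d(P,Q)\,\Gamma$. Together with (3), this gives

$$\Delta\ge\frac{(1-\rho)^2M^2\delta^4}{128\,\Gamma}. \tag{4}$$

The sum $\sum_t(\sqrt{P_r(t)}-\sqrt{Q_r(t)})^2$ is at most the relative entropy of $P_r$ with respect to $Q_r$. As $T$ is a function of the string, Lemma 3.2 bounds it by $2s^2/N^2$. Write $|P_r-Q_r|=|\sqrt{P_r}-\sqrt{Q_r}|(\sqrt{P_r}+\sqrt{Q_r})$, apply Cauchy–Schwarz again, and average over $\vec r$. We obtain

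$$\Gamma\le\frac2N\,\mathbb E\big[s\,\Phi^{1/2}\big],\qquad \Phi=\mathbb E_{P_r}f^4+\mathbb E_{Q_r}f^4. \tag{5}$$

We choose $f$ according to the mean total $\lambda=\rho\mu n$.

*Step 4: The Case $\lambda>1$.* Take $f(t)=(t-\lambda)^2$. By Hoeffding [1963, Theorem 4], the expectation of a convex function of a sample sum is no larger without replacement than with replacement. So in both processes, given $\vec r$ and the earlier steps, and for $|\theta|\le1$,

$$\mathbb E\,e^{\theta(T_i-L_ix_i)}\le\exp\big(L_i[x_i]_+(e^\theta-1-\theta)\big)\le e^{2\rho L_i\theta^2}.$$

By (2), $T-\rho L=\sum_i(N_0/N_{i-1})(T_i-L_ix_i)$, with coefficients in $[0,1]$. Hence $\mathbb E[e^{\theta T}\mid\vec r]\le e^{zL}$, where $z=\rho(\theta+2\theta^2)$.

If $|\theta|\le1/(2m)$, then $|z|\le2\rho|\theta|\le1/m$, and so $e^{zI_a}\le1+(z+mz^2)I_a$. Averaging over the classes gives

$$\mathbb E\,e^{\theta(T-\lambda)}\le e^{(2+4m)\lambda\theta^2}.$$

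The choices $\theta=\pm1/(2m\sqrt\lambda)$ show that $\mathbb E(T-\lambda)^8\le C_m\lambda^4$ in both processes. By (5), $\Gamma\le2\delta(\mathbb E\Phi)^{1/2}\le C_m\delta\lambda^2$.

Finally, $\mu^2\le m\sum_ii^2p_i^2$ and $n^2\le2n(n-1)$ give $\lambda\le\sqrt{2m}\,M\delta$. Thus (4) yields $\Delta\ge c_m(1-\rho)^2\delta$.

*Step 5: The Case $\lambda\le1$.* Take $f(t)=t(t-1)$, and let $T^\circ$ be the number of ones in the string. Without failure, $T=T^\circ$. If the first negative counter is $M_i$, then $T=M+(N_0/N_i)(T^\circ-M)$, so $1\le M<T\le T^\circ$. In both cases $0\le f(T)\le f(T^\circ)$.

Each indicator has conditional success probability at most $M/N_0\le\min\{1,2\rho\}$. Given $\vec r$, the count $T^\circ$ is therefore stochastically dominated by a binomial variable whose $k$th factorial moment is at most $(2\rho L)^k$. On the nonnegative integers, $f^4$ is at most a constant times the sum of the falling factorials of orders $2,\dots,8$. Hence

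$$\Phi^{1/2}\le C\rho L\big(1+(\rho L)^3\big).$$

If $s>0$, then $s\ge\max_{i\ge1}r_i/\sqrt2$, and so $L\le\sqrt2\,m^2s$. It follows from (5) that

$$\Gamma\le C_m\frac\rho N\,\mathbb E\big[s^2(1+(\rho L)^3)\big].$$

Expand $s^2$ as a sum over pairs $a\ne b$. For each pair, $L\le2m+L^{ab}$, where $L^{ab}$ is the sum of the other classes and is independent of $(I_a,I_b)$. Also, $\mathbb Ee^{\rho L^{ab}/m}\le e^{(e-1)\lambda/m}\le e^2$. Therefore $\Gamma\le C_m(\rho/N)\mathbb Es^2=C_mM\delta^2$, and (4) yields $\Delta\ge c_m(1-\rho)^2M\delta^2$.

*One Class.* If $\vec p$ is a point mass, then $L$ is constant, $L\le\sqrt2\,s$, and $\lambda=\rho L\le\sqrt2\,M\delta$. No averaging over classes is needed, and Step 4 can use $\theta=\pm\lambda^{-1/2}$. All constants are then absolute. ∎

The lower bound does not depend on our convention for failures. A run that fails in this range has already assigned more than $M$ sampled matches, so no way of completing it gives a histogram that naive sampling can produce.

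## 4. EXACT SAMPLING

The error of Section 3 can be removed altogether, and at a lower asymptotic cost.

**THEOREM 4.1.** *In the cost model of Section 2, a histogram with exactly the law of $h'_{\rm naive}$ can be generated within the following bounds, whose constants are absolute.*

*(a) If $N\ge2mn$, the expected time is $O(m\log m)$. After preprocessing $(\vec p,N,M)$ in time $O(m\log^3m)$, each independent trial takes expected time $O(m)$.*

*(b) For all parameters, the expected time is $O(m\min\{m,\log(n+1)\})$. The same holds for the conditional law given any class counts with $L\le N$.*

The per-trial bound in (a) is optimal, since the output has $m+1$ entries. The characterization phase of Rusu et al. [2015] runs $MC_c$ trials for each of $c$ mixture components. When $N\ge2mn$, its cost drops from $O(c\,MC_c\,m^2)$ to $O(cm(MC_c+\log^3m))$. Part (b) also covers a random $|S|$ determined by the simulated population: draw the class counts of $R'$ and of $R\setminus R'$ first, and compute $|S|$ from them.

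### 4.1. High-Level Description

Both samplers propose a histogram by keeping tuples independently, and then correct for the fixed sample size by rejection. Write $K_x(k,j)=\binom kjx^j(1-x)^{k-j}$, and let $\iota$ be the imaginary unit. The following standard estimates make the acceptance probability at least $1/8$.

**LEMMA 4.2.** *Let $\sigma^2=N\rho(1-\rho)$ and $g(\theta)=\mathbb Ee^{\iota\theta(\xi-\rho)}$, where $\xi\sim$ Bernoulli($\rho$). Then $|g(\theta)|\le\exp(-2\sigma^2\theta^2/(\pi^2N))$ for $|\theta|\le\pi$. Moreover,*

$$K_\rho(k,j)\le\frac1\sigma\quad\text{for all $j$ and all $k\ge N/2$},\qquad K_\rho(N,M)\ge\frac1{8\sigma}.$$

PROOF. The first bound follows from $|g(\theta)|^2=1-4\rho(1-\rho)\sin^2(\theta/2)$. Fourier inversion then gives $K_\rho(k,j)\le\frac1{2\pi}\int_{\mathbb R}e^{-\sigma^2\theta^2/\pi^2}d\theta<1/\sigma$.

For the last bound, $\sigma^2\ge1/2$. By Chebyshev's inequality, mass at least $3/4$ lies on at most $4\sigma+1\le6\sigma$ integers, and $M$ is a mode. ∎

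### 4.2. Linear Time per Trial

Assume $N\ge2mn$. In the *Bernoulli model*, the classes are drawn as before, but every tuple of $S$ is kept independently with probability $\rho$. Let $Z$ be the number of kept tuples. Since $Z$ is independent of the classes, conditioning on $Z=M$ gives exactly the naive process.

Without this conditioning, the histogram $h$ is multinomial, with cell probabilities $q_j=\sum_ip_iK_\rho(i,j)$. Put $a(h)=\Pr(Z=M\mid h)$. We never compute $a(h)$ exactly. Instead, we refine approximations $J_t$ satisfying $|J_t-\sigma a(h)|\le e_t$ until the acceptance decision is certain.

**ALGORITHM 1:** Exact Sampling for $N\ge2mn$

**Input:** $\vec p,n,N,M$. **Output:** $h'$.

1. Draw $h\sim\mathrm{Multinomial}(\vec q,n)$ and $U$ uniform on $[0,1]$.
2. For $t=1,2,\dots$, compute $J_t$ and $e_t$, stopping as soon as $|U-J_t|>e_t$.
3. If $U<J_t$, return $h$. Otherwise, go to line 1.

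PROOF OF THEOREM 4.1(a). If $N<8$, all sizes are bounded and naive sampling takes constant time. So let $N\ge8$.

*Correctness.* Put $T=\sum_jjh[j]$. Then $a(h)=\mathbb E[K_\rho(N-L,M-T)\mid h]$. Since $L\le N/2$, Lemma 4.2 gives $\sigma a(h)\le1$.

Whenever line 2 stops, $h$ is accepted exactly when $U<\sigma a(h)$. We show below that it stops almost surely. The accepted histogram therefore has the law of $h$ given $Z=M$, and a round succeeds with probability $\sigma K_\rho(N,M)\ge1/8$.

*The Approximations.* Let $Y=T-\rho L$ and $V=\mathbb E[Y^2\mid h]/\sigma^2$. Since $\mathbb EY^2=\rho(1-\rho)\mathbb EL$, we have $\mathbb EV\le1/2$. Define

$$\psi(\theta)=\mathbb E\big[e^{\iota\theta(Z-M)}\mid h\big]=\mathbb E\big[e^{\iota\theta Y}g(\theta)^{N-L}\mid h\big],\qquad F(\tau)=\operatorname{Re}\psi(\tau/\sigma).$$

Fourier inversion gives

$$\sigma a(h)=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}F(\tau)\,d\tau. \tag{6}$$

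We have $|g'(\theta)|\le\rho(1-\rho)|\theta|$, $|g''(\theta)|\le\rho(1-\rho)$, and $N-L-2\ge N/4$. So the second derivative of $e^{\iota\theta Y}g(\theta)^{N-L}$ has modulus at most $(2Y^2+2\sigma^4\theta^2+\sigma^2)|g(\theta)|^{N/4}$. By Lemma 4.2, for $|\tau|\le\pi\sigma$,

$$|F(\tau)|\le e^{-\tau^2/20},\qquad|F''(\tau)|\le(2V+2\tau^2+1)e^{-\tau^2/20}\le2V+16 .$$

To obtain $J_t$, restrict (6) to $|\tau|\le\min\{\pi\sigma,6t\}$ and apply the midpoint rule with $12t\,2^t$ equal cells. The omitted part of the integral is at most $\frac{10}{3t}e^{-1.8t^2}\le4\cdot4^{-t}$. The cells have width at most $2^{-t}$, so the quadrature error is at most $12t\,4^{-t}(2V+16)/24$. After division by $2\pi$, we may take

$$e_t=t\,4^{-t}(V+2).$$

Level $t$ fails to decide with probability at most $2\mathbb Ee_t\le5t\,4^{-t}$. Hence line 2 stops almost surely, and the expected number of evaluations of $\psi$ at level $t$ is $O(t^22^{-t})$.

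*The Cost of an Evaluation.* Given the bins of all records, their classes are independent. A record in bin $j$ has class $i$ with probability $p_iK_\rho(i,j)/q_j$. With $\zeta=1-\rho+\rho e^{\iota\theta}$, this gives

$$\psi(\theta)=e^{\iota\theta(T-M)}\,\zeta^{N-mn}\prod_{j:\,h[j]>0}\Big(\frac{q_j(\zeta)}{q_j}\Big)^{h[j]},\qquad q_j(\zeta)=\sum_ip_i\zeta^{m-i}K_\rho(i,j).$$

For any coefficients $c_i$,

$$\sum_ic_iK_\rho(i,j)=\frac{\rho^j}{j!}\sum_{i\ge j}(c_i\,i!)\,\frac{(1-\rho)^{i-j}}{(i-j)!}.$$

This is a convolution, so the fast Fourier transform computes it for all $j$ in $O(m\log m)$ time. Three convolutions give $\vec q$ and the conditional mean and variance of the class in each bin. From these, $V$ is computed in $O(m)$ time for any $h$. An evaluation of $\psi$ needs one more convolution and $O(m)$ other operations.

Since $\sum_tt^22^{-t}$ converges, a round takes $O(m\log m)$ expected time. By Wald's identity, so does the algorithm.

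*Preprocessing.* The quadrature nodes and the vectors $(q_j(\zeta))_j$ do not depend on $h$. Along with the first three convolutions, store these vectors for all levels $t\le t_0=\lceil\frac32\log_2\log_2(m+3)\rceil$. There are $O(t_02^{t_0})=O(\log^2m)$ such nodes, so this takes $O(m\log^3m)$ time.

A stored node now costs $O(m)$ per evaluation. The remaining levels contribute $O(m\log m)\sum_{t>t_0}t^22^{-t}=O(m)$ in expectation. ∎

### 4.3. Arbitrary Relation and Sample Sizes

Now let the class counts be arbitrary, with $L\le N$. Drawing them from $\vec p$ takes $O(m)$ expected time. We begin with a quadratic algorithm that exposes one match of every active record per pass. Records with the same number of sampled matches so far share one counter, whatever their class.

**ALGORITHM 2:** Layered Exact Sampling

**Input:** $\vec r,N,M$. **Output:** $h'$.

```
1: h' = [0, ..., 0]
2: for t = m downto 1 do
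3:     h'[0] = h'[0] + r_t
4:     for j = m - t downto 0 do
5:         Draw y from Hyp(N, h'[j], M)
6:         N = N - h'[j];  M = M - y
7:         h'[j] = h'[j] - y;  h'[j+1] = h'[j+1] + y
8: h'[0] = h'[0] + r_0;  return h'
```

A class $i$ record takes part in passes $i,\dots,1$. Because $j$ decreases, the record exposes exactly one new match in each pass. Given everything exposed so far, the rest of $S'$ is a uniform subset of the unexposed tuples, so line 5 has the correct conditional law. Algorithm 2 is therefore exact, and it uses $m(m+1)/2$ hypergeometric draws.

For the faster bound, put

$$\ell=\lceil\ln(3mn)\rceil,\qquad\omega=\lceil\sqrt{2m\ell}\,\rceil+\ell .$$

**LEMMA 4.3.** *Let $0<x<1$, and consider at most $n$ records whose classes lie in an interval of $W$ values in $\{0,\dots,m\}$. Suppose each class $i$ record independently chooses bin $j$ with probability $K_x(i,j)$. From the class counts, the resulting histogram can be generated exactly, as a list of bin increments, in expected time $O(\min\{W\omega,(W+\omega)\ell\})$.*

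PROOF. Suppose we have nonnegative matrices $A$ and $B$, with $E$ stored entries in total, such that $AB\le K_x$ entrywise and each row of $AB$ sums to at least $1-3e^{-\ell}$. Put $z_k=\sum_jB(k,j)$.

Send a class $i$ record to node $k$ with probability $A(i,k)z_k$, and from node $k$ to bin $j$ with probability $B(k,j)/z_k$. One multinomial per class and one per node do this for all records in $O(E)$ expected time.

A record sent to no node draws its bin from the normalized row $i$ of $K_x-AB$, at cost $O(E+m)$. This makes the law exact. The expected number of such records is at most $3ne^{-\ell}\le1/m$, so the total expected cost is $O(E)$. It remains to give two choices of $A$ and $B$.

*Truncation.* Let $y=1-x$ and $w(i)=\lceil\sqrt{2iy\ell}\,\rceil+\ell\le\omega$. By Bernstein's inequality, row $i$ of $K_x$ has mass at most $2e^{-\ell}$ outside the band $|j-xi|\le w(i)$. Let $A$ be the identity and $B$ the restriction of $K_x$ to this band. Then $E=O(W\omega)$.

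*Grouping.* Split the interval greedily into groups. A group starting at class $c$ contains $w=w(c)$ consecutive classes, except that the last group may be shorter. For $i$ in this group,

$$2iy\ell\le(w-\ell)^2+2w\ell\le2w^2,$$

so $w(i)\le3w$. The bands of the group therefore lie in $[b,b+7w]$, where $b=\lfloor xc\rfloor-3w$.

For a bin $j$ in this window, set $u=i-c$, $v=j-b$, and $D=c-b\ge cy+3w$. Since $i-j=D+u-v$, Vandermonde's identity gives

$$K_x(i,j)=\sum_{k\ge0}\Big[\frac{i!\,y^i}{(D+u)!}\binom uk\Big]\Big[\frac{v!}{j!}\Big(\frac xy\Big)^j\binom D{v-k}\Big].$$

Give the group its own nodes $0\le k<\kappa=100\ell$, and let the two brackets be $A(i,k)$ and $B(k,j)$.

For a nonzero entry, the omitted fraction of the sum is the probability that a $\mathrm{Hyp}(D+u,u,v)$ variable is at least $\kappa$. By its $\kappa$th factorial moment, this is at most $(uv/(D+u))^\kappa/\kappa!$. Now $w^2\le4cy\ell+8\ell^2\le4\ell(cy+2w)$, so

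$$\frac{uv}{D+u}\le\frac{7w^2}{cy+3w}\le28\ell .$$

The omitted fraction is thus at most $(28e/100)^{100\ell}\le e^{-\ell}$, and each row loses at most $3e^{-\ell}$ in total.

A group has $O(w\ell)$ entries, each computable in constant time. The values $w$ sum to at most $W+\omega$, so $E=O((W+\omega)\ell)$. ∎

PROOF OF THEOREM 4.1(b). If $n\le m$, draw one hypergeometric variate per record, updating the urn after each. This takes $O(m)$ expected time. Otherwise $\ell=O(\log n)$. If $\ell>m$, Algorithm 2 meets the bound. We are left with $\ell\le m$, where $\omega=O(\sqrt{m\ell})$, and it suffices to achieve time $O(m\ell)$.

*One Batch.* Let $(N^*,M^*)$ be the current urn and $x=M^*/N^*$. If $x\in\{0,1\}$, the bins of all remaining records are determined. Otherwise, put $\sigma_*^2=N^*x(1-x)$, and consider a batch of records with $L'\le N^*/2$ matches in total.

Propose its histogram by Lemma 4.3, and let $T'$ be the proposed number of sampled matches. Accept with probability $\sigma_*K_x(N^*-L',M^*-T')$. By Lemma 4.2, this is at most one, and a proposal succeeds with probability $\sigma_*K_x(N^*,M^*)\ge1/8$.

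A given indicator pattern with $T'$ ones is proposed and accepted with probability

$$\sigma_*\,x^{M^*}(1-x)^{N^*-M^*}\binom{N^*-L'}{M^*-T'} .$$

This is proportional to its probability under sampling without replacement. The batch is thus exact, and we continue with the urn $(N^*-L',M^*-T')$.

*Choosing the Batches.* Maintain an interval that contains the classes of all unprocessed records, starting from $\{0,\dots,m\}$. While it contains more than one class, bisect it and process the half with fewer matches. Once a single class remains, repeatedly process half of its records, rounded down. Finish the last record with one hypergeometric draw. Every batch has at most half of the remaining matches, so $L'\le N^*/2$.

*Total Cost.* During bisection, the widths $W$ decrease geometrically. By Lemma 4.3 and Wald's identity, batches with $W\ge\omega$ cost $O(W\ell)$ each, or $O(m\ell)$ in total. Those with $W<\omega$ cost $O(W\omega)$ each, or $O(\omega^2)=O(m\ell)$ in total. The $O(\ell)$ batches within the final class cost $O(\omega)$ each, which is again $O(m\ell)$ in total. ∎

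## 5. RELATED WORK

*Antijoin Cardinality Estimation.* Joshi and Jermaine [2009] introduce the superpopulation estimator, calibrated by naive Monte Carlo sampling. The model we study, CD sampling, and its limit theorem are due to Rusu et al. [2015], who credit much of the proof to an anonymous reviewer. We know of no later quantitative analysis of CD sampling, and of no earlier exact sampler for this histogram with the bounds of Theorem 4.1.

*Sampling with and without Replacement.* For $k$ draws from a two-color urn of size $N$, Diaconis and Freedman [1980] bound the total variation distance between the two schemes by $2k/N$. Stam [1978] bounds the relative entropy by $k(k-1)/(2(N-1)(N-k+1))$. Refinements appear in Harremoës and Matúš [2020], Johnson et al. [2024], and Han and Niles-Weed [2026].

Applying Stam's inequality class by class gives a version of the first bound in Lemma 3.2 with a larger numerator, so that bound is close to classical. The main additions in Theorem 3.1 are the term $M\delta^2$ and the matching lower bound. Lower bounds for urn samples do not transfer directly, because the histogram reveals neither the classes nor the individual draws.

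*Generating Histograms Directly.* Devroye and Los [2024] and Carayol and Rotondo [2026] generate the occupancy histogram of balls thrown into identical bins, in time close to the size of the output. Our records have $m+1$ different capacities and are filled without replacement. A separate call per class would pay for each class's range of bins, which is the cost we avoid.

Algorithm 2 uses the same counter splitting as the histogram combination step of Devroye and Los. Halving with a rescaled acceptance probability is the probabilistic divide-and-conquer method of Arratia and DeSalvo [2016]. Carayol and Rotondo also use rescaled acceptance.

*Random Variate Generation and Fast Transforms.* Deciding acceptance from converging bounds is the series method, and its use with Fourier inversion is also classical [Devroye 1986]. The convolution in Section 4.2 is the Taylor shift of Aho et al. [1975]. Sharing a short expansion among nearby rows, as in Lemma 4.3, follows the idea of the fast Gauss transform [Greengard and Strain 1991].

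## 6. CONCLUSIONS AND FUTURE WORK

In this article, we replace the limit theorem for CD sampling with a finite-sample error bound. The bound is tight for each fixed $m$ when $|S|\ge2m|R'|$ and $|S'|\le|S|/2$. We also show that no approximation is needed. Exact sampling is never asymptotically slower than CD sampling, and when $|S|\ge2m|R'|$ it takes linear expected time per trial after preprocessing.

Three questions remain open. We have not determined the optimal dependence of the error on $m$ for a general class distribution. We have not analyzed finite-precision arithmetic or run experiments, and for small $m$ the simple Algorithm 2 may well be the fastest choice. Finally, predicates under which records share matches lie outside the model considered here.

## REFERENCES

A. V. Aho, K. Steiglitz, and J. D. Ullman. 1975. Evaluating polynomials at fixed sets of points. *SIAM J. Comput.* 4, 533–539.

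R. Arratia and S. DeSalvo. 2016. Probabilistic divide-and-conquer: A new exact simulation method, with integer partitions as an example. *Combin. Probab. Comput.* 25, 324–351.

A. Carayol and P. Rotondo. 2026. Efficient sampling of the unlabeled structure of uniform random mappings and surjections. arXiv:2605.24068.

L. Devroye. 1986. *Non-Uniform Random Variate Generation*. Springer.

L. Devroye. 1987. A simple generator for discrete log-concave distributions. *Computing* 39, 87–91.

L. Devroye and D. Los. 2024. An asymptotically optimal algorithm for generating bin cardinalities. arXiv:2404.07011.

P. Diaconis and D. Freedman. 1980. Finite exchangeable sequences. *Ann. Probab.* 8, 745–764.

L. Greengard and J. Strain. 1991. The fast Gauss transform. *SIAM J. Sci. Statist. Comput.* 12, 79–94.

Y. Han and J. Niles-Weed. 2026. Elementary symmetric polynomial inequalities for centered vectors and matrices. arXiv:2607.23836.

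P. Harremoës and F. Matúš. 2020. Bounds on the information divergence for hypergeometric distributions. arXiv:2002.03002.

W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

O. Johnson, L. Gavalakis, and I. Kontoyiannis. 2024. Relative entropy bounds for sampling with and without replacement. arXiv:2404.06632.

S. Joshi and C. Jermaine. 2009. Sampling-based estimators for subset-based queries. *VLDB J.* 18, 181–202.

F. Rusu, Z. Zhuang, M. Wu, and C. Jermaine. 2015. Workload-driven antijoin cardinality estimation. *ACM Trans. Database Syst.* 40, 3, Article 16.

A. J. Stam. 1978. Distance between sampling with and without replacement. *Statist. Neerlandica* 32, 81–91.
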